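# Noisy gradient descent with node gains: polynomial-time training of deep networks from every initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for deep networks that hold from an arbitrary starting point usually promise only a small gradient. Polynomial-time guarantees of a small loss usually require a random starting point and a scaling in which the network stays close to its linearization. We prove a guarantee of small loss with neither restriction. We consider fully connected networks of any fixed depth in the maximal update (feature-learning) scaling. The first hidden layer has a bounded activation and a trainable gain on each node, and later hidden layers have a smooth leaky activation. We show that stochastic gradient descent with weight decay and Gaussian noise reaches any prescribed training error from every initial point. The width and the number of iterations are polynomial in all problem parameters, and the required width does not depend on the input dimension. The batch size may be one, and the noise may be arbitrarily weak. The proof rests on a Poincaré-type inequality with polynomial constants for the region where the loss is large. Without the gains the statement is false, already for one hidden layer and two training examples.

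## 1 Introduction

One would like a rule for setting the parameters of gradient descent under which a deep network provably fits its training data in reasonable time. Flynn [11] took an early step toward this goal. He observed that the training loss does not have a Lipschitz gradient, and replaced the Euclidean norm by a family of norms adapted to the layers. His bounds are non-asymptotic and hold from any initial point. Their conclusion is approximate stationarity, which leaves open whether the loss is small.

Later work obtained a small loss by changing the setting. The network is initialized at random and scaled so that its hidden layers barely move. In the maximal update scaling [26], where hidden layers can change by an amount independent of the width, much less is known.

We give a polynomial guarantee in this scaling, from every initial point. Let $f$ be the squared error of a network of width $n$ on $m$ examples with target vector $z$. The algorithm is

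$$w(t+1)=(1-\eta\lambda)\,w(t)-\eta n\,\widehat{\nabla f}(w(t))+\sqrt{2\eta\lambda}\;\zeta(t),\tag{1}$$

where $\widehat{\nabla f}$ is a stochastic gradient and $\zeta(t)$ is standard Gaussian. Let $\kappa$ be the least eigenvalue of the first-layer kernel of the inputs. Theorem 4.8 states that a uniformly chosen iterate satisfies

$$f(w(t))\le C\,m\lambda^2/\kappa^2$$

with probability at least $1-\delta$. The required width is polynomial in $m,|z|,1/\kappa,1/\lambda$ and $1/\delta$. The number of iterations is polynomial in the width, the input dimension and $|w(0)|$. The initial point may be a spurious local minimum, or the zero network. The argument has three ingredients.

**Layer-wise dissipativity.** The force that pushes the weights of a layer outward is bounded by a polynomial in the norms of the later layers. This is the triangular structure behind Flynn's Hessian bounds. It lets us bound the layers one at a time, starting from the output, with no assumption of bounded iterates.

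**A parameter-dependent geometry.** We write the outgoing weights of each first-layer node as $s_jv_j$, where $s_j$ is a trainable scalar gain like those in normalization layers [2]. This leaves the represented functions unchanged. To first order, a gradient step in $(s_j,v_j)$ moves the product along its gradient preconditioned by $s_j^2I+v_jv_j^{\top}$. In Flynn's terminology, the gains select a duality structure. Its key property is that the energy of a typical node is nearly quadratic in its gain. No barrier then keeps the gain away from zero, and a node with small gain is free to change its incoming weights.

**Thin sets.** We call a set thin if any distribution that gives it appreciable mass has non-negligible Fisher information relative to the Gibbs measure. Noisy gradient descent spends little time in thin sets. We prove that the set of points with large loss is thin. We neither need nor prove that the dynamics mix.

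The result has restrictions. Hidden layers after the first need an activation whose derivative is bounded away from zero, such as $(u+\tanh u)/2$ or a smoothed leaky ReLU. The degrees of our polynomials depend on the depth, and we have not tried to optimize them.

### 1.1 Outline

Section 2 shows that (1) can take exponential time when there are no gains. Section 3 defines thin sets and proves an abstract convergence result (Theorem 3.3). Section 4 treats neural networks. Its main results are the functional inequality (Theorem 4.7) and the training guarantee (Theorem 4.8). Section 5 is a discussion. Most proofs are in the appendix.

### 1.2 Related work

For networks of arbitrary width and initialization, Flynn [11] proved rates of convergence to stationarity in local norms. Mu and Klabjan [17] recently obtained rates in the Euclidean norm. Global convergence from random initialization was proved in [1, 10], in the lazy regime described in [8]. Nguyen and Mondelli [18] treat smooth leaky activations under a quantitative condition on the initial point. Tsipory et al. [24] bound the expected loss of continuous-time Langevin dynamics for wide deep networks in the standard parametrization.

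In the mean-field and maximal update scalings, several theorems say that a limit of training, if it exists in a suitable sense, is globally optimal. See [7, 20] for two layers, [21] for three, and [5] for any depth. Chen, Vanden-Eijnden and Bruna [4] obtain rates for partially trained networks whose trained layer receives linearly independent features.

The closest line of work concerns noisy gradient descent on two-layer mean-field networks [15, 19, 6]. It uses convexity in the distribution of the nodes and reaches the minimizer of the regularized free energy, which is a stronger goal than ours. Its general rates are exponential in the inverse temperature, and the convexity is lost in deeper networks. General bounds for non-convex Langevin algorithms are exponential in the number of parameters [22]. Equations for the equilibria of deep networks in our scaling were derived by physics methods in [14]. We know of no earlier fully polynomial guarantee in this scaling for arbitrary targets and initial points, even with two layers.

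Several ideas that we use come from earlier work:

- Fisher information as a measure of stationarity is from Balasubramanian et al. [3], whose theorem we apply.
- Thin sets are an $L^2$ analogue of the restricted Cheeger constant of Zhang, Liang and Charikar [27].
- Absorbing minibatch noise into the injected noise follows [9].
- That a vanishing node can certify optimality, or open a descent path, appears in [12, 25].
- The sparsifying effect of weight decay on a product of parameters is well known [13].
- Expanding around the network with one node removed is the cavity method [16].

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the spectral norm. The entrywise product is $\odot$. The standard Gaussian measure is $\gamma$. The relative Fisher information is $I(\mu\|\pi)=\int|\nabla\log(d\mu/d\pi)|^2d\mu$.

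## 2 Motivating example

Consider a network with one hidden layer and no gains,

$$y(x)=\frac1n\sum_{j=1}^n a_j\cos(\omega_jx).$$

For $Z\ge1$, we train it with the loss $f=\frac12(y(0)-Z)^2+\frac12(y(1)-3Z)^2$. Two nodes suffice to make the loss zero.

**Proposition 2.1.** *Let $0<\lambda\le1/8$ and $0<\eta\le1/(7Z^2)$. Run (1) with exact gradients from $a_j=2Z$, $\omega_j=0$. For all $n$ and $T$,*

$$\mathbb P\Big(\min_{t\le T}f(w(t))<Z^2\Big)\le6nT\exp(-Z^2/512).$$

To lower the loss below $Z^2$, some $a_j$ must change sign, and the weight decay holds each $a_j$ near the common mean. Hence the width or the running time must be exponential in $Z^2$. If we write $a_j=s_jv_j$, then Theorem 4.8 applies and both are polynomial.

## 3 Noisy Gradient Descent

Let $V:\mathbb R^p\to[0,\infty)$ be twice continuously differentiable. Put $F(w)=V(w)+|w|^2/2$, and let $\pi$ be the probability measure with density proportional to $\exp(-F)$. We study the iteration

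$$w(t+1)=w(t)-\epsilon\,\big(G(t)+w(t)\big)+\sqrt{2\epsilon}\,\zeta(t).\tag{2}$$

Here $G(t)$ estimates $\nabla V(w(t))$. The vector $\zeta(t)$ is standard Gaussian, independent of $G(t)$ and of the past $\mathcal F(t)$. Algorithm (1) is the case $V=nf/\lambda$, $\epsilon=\eta\lambda$.

**Assumption 3.1.** The parameter is divided into blocks $w=(\theta_1,\dots,\theta_N)$. There are $Q\ge2$ and $\nu\ge1$ with $p\le Q^\nu$ and $|w(0)|\le Q$, such that the following hold for every $L\ge Q$.

1. If $|w|\le L$, then $V$, $|\nabla V|$ and $\|\nabla^2V\|$ are at most $L^\nu$ at $w$.
2. $\mathbb E[G(t)\mid\mathcal F(t)]=\nabla V(w(t))$, and $|G(t)|\le L^\nu$ whenever $|w(t)|\le L$.
3. For each $k$, if $|\theta_l|\le L$ for all $l<k$, then $-\theta_k\cdot\nabla_{\theta_k}F(w)\le L^\nu$.

**Definition 3.2.** A Borel set $E$ is *$(\delta,D)$-thin* if every compactly supported $C^1$ function $\psi$ satisfies

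$$\int_E\psi^2\,d\pi\le\delta\int\psi^2\,d\pi+D\int|\nabla\psi|^2\,d\pi.\tag{3}$$

The parameters add under unions. By Fubini's theorem, it suffices to prove (3) conditionally on some of the variables, using only derivatives in the others. Formally, taking $\psi^2=d\mu/d\pi$ turns (3) into $\mu(E)\le\delta+\frac D4I(\mu\|\pi)$.

**Theorem 3.3.** *There are $A_1,A_2,Q_0$, depending only on $\nu$ and $N$, with the following property. Let Assumption 3.1 hold with $Q\ge Q_0$. Suppose that $\{V>V_0\}$ is $(\delta,Q^\nu)$-thin, where $\delta\ge1/Q$. Then, for $\epsilon=Q^{-A_1}$ and $T=\lceil Q^{A_2}\rceil$,*

$$\frac1T\sum_{t=1}^T\mathbb P\big(V(w(t))>V_0+1\big)\le5\delta .$$

## 4 Application to Deep Networks

Fix the number of layers $K\ge2$. The parameter is $w=(w_1,s,w_2,\dots,w_K)$, where $w_1\in\mathbb R^{n\times d}$, $s\in\mathbb R^n$, $w_k\in\mathbb R^{n\times n}$ for $1<k<K$, and $w_K\in\mathbb R^{1\times n}$. On input $x_i$, the network computes

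$$h_i^1=s\odot\phi(w_1x_i),\qquad u_i^k=\frac{w_kh_i^{k-1}}{\sqrt n}\quad(2\le k\le K),\qquad h_i^k=\sigma(u_i^k)\quad(2\le k<K).$$

Its output is $y_i=u_i^K/\sqrt n=w_Kh_i^{K-1}/n$. Together with the factor $n$ in (1), this is the maximal update scaling. We set

$$r=y-z\in\mathbb R^m,\qquad f=\tfrac12|r|^2,\qquad V=nf/\lambda,\qquad 0<\lambda\le1 .$$

**Assumption 4.1.**

1. (First activation) $\phi$ is $C^2$, $|\phi|\le1$, and $\phi',\phi''$ are bounded.
2. (Later activations) $\sigma$ is $C^3$ and $0<\sigma_0\le\sigma'\le1$. The functions $\sigma''$, $\sigma'''$ and $u\sigma'(u)-\sigma(u)$ are bounded.
3. (Inputs) $|x_i|\le1$ for all $i$. The matrix $\Phi_{il}=\int\phi(\omega\cdot x_i)\phi(\omega\cdot x_l)\,d\gamma(\omega)$ has least eigenvalue $\kappa>0$.

Part 2 holds for $(u+\tanh u)/2$ and for $\sigma_0u+(1-\sigma_0)\log(1+\exp u)$. It is not used when $K=2$. For $\phi=\tanh$, we have $\kappa>0$ whenever the inputs are nonzero and distinct up to sign [23]. In particular $m$ may exceed $d$. The targets are arbitrary.

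From now on, $C$ and $c$ denote positive constants that depend only on $K,\phi,\sigma$ and may change from line to line. Given $\delta\in(0,1)$, define

$$P=m+|z|+1/\kappa+1/\lambda+1/\delta .$$

We use the back-propagated vectors

$$g_i^K=\sqrt n,\qquad b_i^k=\frac{w_{k+1}^\top g_i^{k+1}}{\sqrt n},\qquad g_i^k=\sigma'(u_i^k)\odot b_i^k\qquad(2\le k<K).$$

Thus $g_i^k$ is the gradient of $ny_i$ with respect to $u_i^k$.

For fixed $w_3,\dots,w_K$, each $u^k$ is a function of $u=u^2$. We write $J_k(u)$ for its Jacobian and put $Y(u)=\sqrt n\,u^K$. Then $ny_i=Y(u_i^2)$ and $g_i^2=\nabla Y(u_i^2)$.

### 4.1 Layer-wise dissipativity

**Proposition 4.2.** *Let $2\le k\le K$ and $R\ge1$. If $\|w_l\|\le R\sqrt n$ for all $l>k$, then*

$$w_k\cdot\nabla_{w_k}f\ \ge\ \tfrac12|r|^2-|z|^2-CmR^{2K}.$$

*Moreover, $s\cdot\nabla_sf=w_2\cdot\nabla_{w_2}f$.*

### 4.2 Regular points

For $k\ge2$, let $\Pi_k$ be the orthogonal projector onto the span of $h_1^{k-1},\dots,h_m^{k-1}$, and put $w_k^\perp=w_k(I-\Pi_k)$. The loss does not depend on $w_k^\perp$. Under $\pi$, this part of the matrix is therefore exactly Gaussian given everything else. This is what prevents the back-propagated vectors from vanishing.

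**Definition 4.3.** A point $w$ is *$R$-regular* if the following hold for all $i$ and all $2\le k\le K$.

- (R1) $\|w_k\|\le R\sqrt n$, $|s|\le R\sqrt n$ and $|r|\le R$.
- (R2) $\|w_k^\perp\|\le3\sqrt n$.
- (R3) $|w_k^\top g_i^k|\ge\frac12\sqrt n\,|g_i^k|$.
- (R4) Every entry of $J_k(u_i^2)\,w_2^\perp$ has absolute value at most $n^{1/8}\|J_k(u_i^2)\|$.

**Proposition 4.4.** *There is a number $R\in[4,P^C]$, independent of $n$, such that for $n\ge P^C$ the set of points that are not $R$-regular is $(\delta/2,C)$-thin.*

We fix this $R$ for the rest of the paper.

### 4.3 Escape through a single node

Consider one first-layer node, with incoming weights $\omega$ and gain $a$. We will show that, after a change of variables in its outgoing weights, its energy is close to $|\omega|^2/2+H(\omega)a^2/2$ for some function $H$. This function can be large and can have many local minima. The next lemma shows that this costs only a polynomial factor.

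**Lemma 4.5.** *Let $H:\mathbb R^d\to[-\Lambda,\Lambda]$ be measurable, with $\Lambda\ge1$ and $\gamma(H<0)\ge\alpha>0$. Let $1\le A\le M/2$. Define $d\mu=\exp(-H(\omega)a^2/2)\,d\gamma(\omega)\,da$ on $\mathbb R^d\times[-M,M]$. Every compactly supported $C^1$ function $\psi$ on $\mathbb R^{d+1}$ satisfies*

$$\int_{|a|\le A}\psi^2\,d\mu\le\frac{40A}{\alpha M}\int\psi^2\,d\mu+\frac{28A(M+\sqrt\Lambda)}{\alpha}\int|\nabla\psi|^2\,d\mu .$$

For a network, $H$ is $1$ plus two terms. One is negative and quadratic in the back-propagated errors. The other comes from the curvature of the later layers and is at most linear in these errors. When the loss is large, the first term dominates on a set of Gaussian measure at least $\kappa/(2m)$. This leads to the following result.

**Proposition 4.6.** *There is a constant $C_*=C_*(K,\phi,\sigma)$ such that, for $n\ge P^C$, the set*

$$\mathcal B=\{w:\ w\text{ is }R\text{-regular and }|r|^2\ge C_*m\lambda^2/\kappa^2\}$$

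*is $(\delta/2,P^C)$-thin.*

### 4.4 Convergence analysis

Adding the inequalities of Propositions 4.4 and 4.6 gives our main structural result.

**Theorem 4.7.** *Let Assumption 4.1 hold and let $n\ge P^C$. Then the set $\{f>C_*m\lambda^2/\kappa^2\}$ is $(\delta,P^C)$-thin. These constants do not depend on $n$ or $d$.*

**Theorem 4.8.** *Let Assumption 4.1 hold. There are constants $C,A_1,A_2$, depending only on $K,\phi,\sigma$, with the following property. Let $\lambda\in(0,1]$, $\delta\in(0,1)$ and $n\ge P^C$. Let $w(0)$ be arbitrary, and let $Q\ge n+d+|w(0)|$. Run (1) with*

$$\eta=Q^{-A_1}/\lambda,\qquad T=\lceil Q^{A_2}\rceil,$$

*using exact gradients or unbiased minibatch gradients of any batch size. Then*

$$\frac1T\sum_{t=1}^T\mathbb P\Big(f(w(t))>\frac{Cm\lambda^2}{\kappa^2}\Big)\le\delta .$$

*In particular, the first time at which $f(w(t))\le Cm\lambda^2/\kappa^2$ is at most $T$ with probability at least $1-\delta$.*

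*Proof.* We verify Assumption 3.1 for the blocks $w_K,\dots,w_2,s,w_1$, in this order, with $\nu$ depending only on $K,\phi,\sigma$. Note that $Q\ge n\ge P$.

Parts 1 and 2 follow from the chain rule. A minibatch gradient has norm at most $m\max_i|r_i\nabla y_i|$.

For every block but the last, part 3 follows from Proposition 4.2. Since $\phi$ and $\phi'$ are bounded, $|\nabla_{w_1}V|\le L^C$ whenever the other blocks have norm at most $L$, whatever the value of $w_1$. Hence $-w_1\cdot\nabla_{w_1}F\le L^C|w_1|-|w_1|^2\le L^{2C}$.

Now apply Theorems 4.7 and 3.3 with $\delta/5$ in place of $\delta$. Enlarging $C$ ensures that $Q\ge\max\{Q_0,5/\delta\}$. The extra $1$ in the bound on $V$ adds $\lambda/n\le\lambda^2$ to the bound on $f$. This is absorbed in $C$ because $\kappa\le1$. ∎

**Remark 4.9.** The theorem does not say that noise and decay simply restore a typical Gaussian network. Under $\gamma$, we have $|h_i^{K-1}|\le C\sqrt n$ with probability $1-\exp(-\Omega(n))$. Given the hidden layers, $y_i$ is then centered Gaussian with variance $O(1/n)$. For fixed $z\ne0$, the set $\{f\le|z|^2/8\}$ therefore has Gaussian measure $\exp(-\Omega(n))$. The algorithm reaches this set in polynomial time.

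## 5 Discussion

For the networks considered here, a guarantee that holds from every initial point can deliver a small loss, at polynomial cost and in the feature-learning scaling. The accuracy is set by $\lambda$ alone, so minibatch noise imposes no floor. Proposition 2.1 and Theorem 4.8 also support Flynn's view that the geometry of the parameter space matters. Two parametrizations of the same functions can have exponential and polynomial worst-case running times.

Several questions remain open. The exponents in our proof grow exponentially with the depth, and the step size is far too small for practice. We use $\sigma'\ge\sigma_0$ to keep the back-propagated vectors from vanishing, so we do not cover ReLU or tanh units in the later layers. Finally, the theorem concerns the training error. It says nothing about the quality of the learned features on new data.

## Appendix A: Proofs of main results

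### A.1 Proof of Proposition 2.1

Write $\bar a=\frac1n\sum_ja_j$ and $D=\frac1n\sum_ja_j(1-\cos\omega_j)$. The residuals are $r_1=\bar a-Z$ and $r_2=\bar a-D-3Z$. Consider the box

$$|\omega_j|\le\sqrt{\lambda/8},\qquad|a_j-\bar a|\le Z/2,\qquad|\bar a-2Z|\le Z/2 .$$

In this box $a_j\in[Z,3Z]$, $1-\cos\omega_j\le\lambda/16$, $0\le D\le3Z\lambda/16$ and $-r_2\in[Z/2,2Z]$. Also $f\ge(r_1-r_2)^2/4\ge Z^2$. It suffices to bound the probability of leaving the box.

After division by $\eta$, the mean increments of $\omega_j$ and $a_j$ are

$$r_2a_j\sin\omega_j-\lambda\omega_j\qquad\text{and}\qquad-2(\bar a-2Z)+D+r_2(1-\cos\omega_j)-\lambda a_j .$$

Until the exit time, each of the $2n+1$ quantities defining the box therefore satisfies Lemma B.3 with the following parameters.

| Quantity | $k$ | $A$ | Bound on the perturbation $e_t$ |
|---|---|---|---|
| $\omega_j$ | $Z^2/4$ | $\sqrt{\lambda/8}$ | $0$ |
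| $a_j-\bar a$ | $\lambda$ | $Z/2$ | $\lambda Z/8$ |
| $\bar a-2Z$ | $2$ | $Z/2$ | $3\lambda Z$ |

In each case $k_t\le7Z^2\le1/\eta$ and $kA^2/(16\lambda)\ge Z^2/512$. After the exit time, continue each recursion with $k_t=k$ and $e_t=0$. A union bound over the quantities and the times gives the result. ∎

### A.2 Proof of Theorem 3.3

Put $S=Q^{3\nu+5}$ and $A_2=A_1+3\nu+5$, so that $S\le\epsilon T\le2S$. Define

$$L_0=S,\qquad L_k=L_{k-1}^{\nu+3},\qquad L=\sqrt N\,L_N .$$

These numbers do not depend on $A_1$. Below, "for small $\epsilon$" refers to finitely many conditions of the form $\epsilon\le L^{-O(\nu)}$. We choose $A_1$ to meet them, and then choose $Q_0$ large.

*Confinement.* Let $\tau$ be the first time at which $|\theta_k(t)|>L_k$ for some $k$. For $t<\tau$ and small $\epsilon$, Assumption 3.1 gives

$$\mathbb E\big[|\theta_k(t+1)|^2\mid\mathcal F(t)\big]-|\theta_k(t)|^2\le2\epsilon L_{k-1}^\nu+2\epsilon p+\epsilon^2(L^\nu+L)^2\le5\epsilon L_{k-1}^\nu .$$

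Hence $\mathbb E|\theta_k(\tau\wedge T)|^2\le Q^2+10SL_{k-1}^\nu\le11L_{k-1}^{\nu+1}$. By Markov's inequality, $\mathbb P(\tau\le T)\le11N/Q^2\le\delta$.

*Removing the gradient noise.* Let $\tilde V(w)=\chi(|w|/L)V(w)$. Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,3]$ and to zero on $[4,\infty)$. Define $\tilde F$ and $\tilde\pi$ accordingly. The gradient of $\tilde F$ is Lipschitz with constant $\Lambda=O((4L)^\nu)$.

Let $\tilde w$ follow (2) from $w(0)$ with the exact gradient of $\tilde V$. Let $\hat w$ agree with $w$ up to time $\tau$, and use the exact gradient of $\tilde V$ afterwards.

Given the past iterates, the transition law of $\hat w$ is that of $\tilde w$ shifted by an independent random vector $\xi$. This vector has mean zero and satisfies $|\xi|\le2\epsilon L^\nu$. If $\xi'$ is an independent copy, the $\chi^2$ divergence between the two transition laws is

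$$\mathbb E\exp\Big(\frac{\xi\cdot\xi'}{2\epsilon}\Big)-1\le4\epsilon^2L^{4\nu}.$$

Here we used $\exp x\le1+x+x^2$ for $|x|\le1$. By the chain rule, the relative entropy between the two path laws is at most $8S\epsilon L^{4\nu}$. For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $\delta$. Thus, for $t\le T$,

$$\mathbb P\big(V(w(t))>V_0+1\big)\le2\delta+\mathbb P\big(V(\tilde w(t))>V_0+1,\ |\tilde w(t)|\le L\big).\tag{4}$$

*Using thinness.* For $0<\varrho\le\epsilon$, let $\mu_{t,\varrho}$ be the law of $\tilde w(t)-\varrho\nabla\tilde F(\tilde w(t))+\sqrt{2\varrho}\,\zeta(t)$. It has a smooth positive density.

Suppose that $|\tilde w(t)|\le L$ and $\epsilon$ is small. With probability at least $1-\delta$, the interpolated point lies within $(2L)^{-\nu}$ of $\tilde w(t)$, and then $V$ changes by at most one. So the right side of (4) is at most

$$3\delta+\mu_{t,\varrho}(V>V_0,\ |w|\le2L).$$

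Let $\chi_1$ be a smooth cutoff equal to one for $|w|\le2L$ and to zero for $|w|\ge3L$, with $|\nabla\chi_1|\le2/L$. On its support $\tilde\pi$ is proportional to $\pi$. Applying (3) to $\psi=\chi_1\sqrt{d\mu_{t,\varrho}/d\tilde\pi}$ gives

$$\mathbb P\big(V(w(t))>V_0+1\big)\le4\delta+Q^\nu\Big(\tfrac12I(\mu_{t,\varrho}\|\tilde\pi)+8L^{-2}\Big).\tag{5}$$

*Averaging.* The law of $\tilde w(1)$ is Gaussian with covariance $2\epsilon I$. The normalizing constant of $\tilde\pi$ is at most that of the standard Gaussian. Its relative entropy with respect to $\tilde\pi$ is therefore at most

$$\tfrac p2\log(1/\epsilon)+\mathbb EF(\tilde w(1))\le Q^{2\nu+3}$$

for $Q\ge Q_0$. By Theorem B.1, the average of $I(\mu_{t,\varrho}\|\tilde\pi)$ over $1\le t\le T$ and $0<\varrho\le\epsilon$ is at most $2Q^{-\nu-2}+8\Lambda^2p\epsilon$. For small $\epsilon$, the average of the last term in (5) is then at most $1/Q\le\delta$. ∎

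### A.3 Proof of Proposition 4.2

Since $u_i^k$ is linear in $w_k$, we have $w_k\cdot\nabla_{w_k}(ny_i)=g_i^k\cdot u_i^k$. Since $u_i^2$ is also linear in $s$, we have $s\cdot\nabla_s(ny_i)=g_i^2\cdot u_i^2$. This proves the last assertion.

For $k\le l<K$ we have $|b_i^l|\le R^K\sqrt n$, and

$$\big|g_i^l\cdot u_i^l-g_i^{l+1}\cdot u_i^{l+1}\big|=\big|b_i^l\cdot\big(u_i^l\odot\sigma'(u_i^l)-\sigma(u_i^l)\big)\big|\le CR^Kn .$$

Also $g_i^Ku_i^K=ny_i$. Hence $|w_k\cdot\nabla_{w_k}y_i-y_i|\le CR^K$. Multiplying by $r_i$ and summing gives

$$w_k\cdot\nabla_{w_k}f\ge|r|^2-|r|\big(|z|+C\sqrt mR^K\big).$$

Young's inequality completes the proof. ∎

### A.4 Proof of Proposition 4.4

*Conditions (R2)–(R4).* Fix $k\ge2$, all blocks other than $w_k$, and $w_k\Pi_k$. On the resulting fiber, $w_k^\perp$ has the law of $\Gamma(I-\Pi_k)$ under $\pi$, where $\Gamma$ is a standard Gaussian matrix. The vectors $g_i^k$ are constant on the fiber. When $k=2$, so are the matrices $J_l(u_i^2)$. For $n\ge2m$ we have three standard Gaussian bounds.

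- Condition (R2) fails with probability at most $\exp(-n/2)$.
- We have $|w_k^\top g_i^k|\ge|(w_k^\perp)^\top g_i^k|$. The square of the latter is $|g_i^k|^2$ times a chi-square variable with at least $n/2$ degrees of freedom. So (R3) fails with probability at most $m\exp(-cn)$.
- When $k=2$, each entry in (R4) is centered Gaussian with standard deviation at most $\|J_l(u_i^2)\|$. So (R4) fails with probability at most $2Kmn^2\exp(-n^{1/4}/2)$.

Write $\psi$ as its mean plus a fluctuation. The Gaussian Poincaré inequality then gives, for every set $E$,

$$\int_E\psi^2d\gamma\le2\gamma(E)\int\psi^2d\gamma+2\int|\nabla\psi|^2d\gamma .$$

For $n\ge P^C$, the set where one of (R2)–(R4) fails is therefore $(\delta/4,C)$-thin.

*Condition (R1).* We define $1=R_{K+1}\le R_K\le\dots\le R_2$ recursively. Fix all blocks other than $w_k$, and suppose that $\|w_l\|\le R_{k+1}\sqrt n$ for $l>k$. Fix also $w_k^\perp$. The remaining variable $\theta=w_k\Pi_k$ ranges over a space of dimension at most $nm$. Integration by parts on this space gives

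$$\int\psi^2\,\theta\cdot\nabla_\theta F\,d\pi\le nm\int\psi^2d\pi+\tfrac12\int\psi^2|\theta|^2d\pi+2\int|\nabla\psi|^2d\pi .$$

We have $\theta\cdot\nabla_\theta F=|\theta|^2+\frac n\lambda w_k\cdot\nabla_{w_k}f$. Put $D_k=m+(|z|^2+CmR_{k+1}^{2K})/\lambda$. Proposition 4.2 and $\lambda\le1$ yield

$$\int\psi^2\Big(\frac{|\theta|^2}n+|r|^2\Big)d\pi\le2D_k\int\psi^2d\pi+4\int|\nabla\psi|^2d\pi .$$

Set $R_k=R_{k+1}+3+\sqrt{8KD_k/\delta}$. By Markov's inequality, the following set is $(\delta/(4K),4)$-thin: the points where the later layers obey the assumed bound, but $|\theta|>(R_k-3)\sqrt n$ or $|r|>R_k$.

The same argument applies with $\theta=s$ and the constants for $k=2$. Outside these $K$ sets, condition (R2) and downward induction on $k$ give (R1) with $R=R_2\le P^C$. ∎

### A.5 Proof of Lemma 4.5

For fixed $\omega$, write $W(a)=\exp(-H(\omega)a^2/2)$ and

$$N(\omega)=\int_{-M}^M\psi^2W\,da,\qquad D(\omega)=\int_{-M}^M|\nabla\psi|^2W\,da .$$

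Let $\ell=\Lambda^{-1/2}$, and let $\bar\psi(\omega)$ be the unweighted average of $\psi(\omega,\cdot)$ over $[-\ell,\ell]$. Since $W\ge1/2$ on that interval, $|\nabla\bar\psi|^2\le\sqrt\Lambda\,D$.

Suppose first that $H(\omega)<0$, so that $W$ increases with $|a|$. For $0\le a\le M/2\le a'\le M$, the Cauchy–Schwarz inequality gives

$$\psi(\omega,a)^2W(a)\le2\psi(\omega,a')^2W(a')+2MD .$$

Average over $a'$, and argue symmetrically for negative $a$. We obtain

$$\psi^2W\le4N/M+2MD\qquad(|a|\le M/2).\tag{6}$$

As $W\ge1$, the same bound holds for $\bar\psi(\omega)^2$.

Suppose next that $H(\omega)\ge0$, and let $|a|\le A$ and $|a'|\le\ell$. Between $a$ and $a'$, the weight is at least $W(a)/2$. Thus $W(a)|\psi(\omega,a)-\psi(\omega,a')|^2\le4AD$, and

$$\psi^2W\le2\bar\psi^2+4MD\qquad(|a|\le A).\tag{7}$$

Finally, compare the Gaussian mean of $\bar\psi$ with its values on $\{H<0\}$. Together with the Gaussian Poincaré inequality and (6), this gives

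$$\int\bar\psi^2d\gamma\le\frac2\alpha\int_{H<0}\bar\psi^2d\gamma+\frac3\alpha\operatorname{Var}_\gamma\bar\psi\le\frac8{\alpha M}\int N\,d\gamma+\frac{4M+3\sqrt\Lambda}\alpha\int D\,d\gamma .$$

Integrate (6) and (7) over $\omega$ and over $|a|\le A$, and insert this bound. ∎

### A.6 Proof of Proposition 4.6

In this proof, $X\lesssim X'$ and $X=O_P(X')$ mean $|X|\le P^CX'$. Put

$$A=3R,\qquad\alpha=\frac\kappa{2m},\qquad M=\frac{5760\,Rm}{\kappa\delta}.$$

Then $R\lesssim1$ and $M\lesssim1$.

**Step 1: most nodes are ordinary.** Let $w\in\mathcal B$. By (R3) and $\sigma'\ge\sigma_0$, we have $|g_i^{k-1}|\ge\sigma_0|b_i^{k-1}|\ge\frac{\sigma_0}2|g_i^k|$ for $3\le k\le K$. Therefore

$$|g_i^2|\ge c\sqrt n,\qquad|b_i^k|\le C|g_i^2|\quad(2\le k<K).\tag{8}$$

Let $e_j$ be column $j$ of $w_2/\sqrt n$, and put $\vartheta_{ij}=e_j^\top\nabla^2Y(u_i^2)e_j$. The chain rule gives

$$\nabla^2Y(u_i^2)=\sum_{k=2}^{K-1}J_k^\top\operatorname{diag}\big(b_i^k\odot\sigma''(u_i^k)\big)J_k .$$

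The matrix $N_k=J_kw_2/\sqrt n$ is a product of matrices $w_l/\sqrt n$ and diagonal contractions. Its norm is at most $R^K$. Replacing each $w_l$ by $w_l^\perp$ changes it by a matrix of rank at most $Km$. By (R2), at most $Km$ of its singular values exceed $3^K$. For $n\ge P^C$, it follows that

$$|N_kN_k^\top|^2\le3^{4K}n+KmR^{4K}\le Cn .$$

By the Cauchy–Schwarz inequality and (8),

$$\sum_j|\vartheta_{ij}|\le C\sum_k\sum_l|(b_i^k)_l|\,(N_kN_k^\top)_{ll}\le C_1\sqrt n\,|g_i^2|.\tag{9}$$

The constant $C_1$ depends only on $K$ and $\sigma$, and not on $R$. This will matter in Step 4.

Call node $j$ *ordinary* at $w$ if the following hold:

- (O1) $|s_j|\le A$.
- (O2) Column $j$ of $w_2\Pi_2$ has norm at most $3\sqrt mR$.
- (O3) $\sum_i|r_i\vartheta_{ij}|\le9C_1n^{-1/2}\sum_i|r_i||g_i^2|$.

We have $|s|^2\le R^2n$ and $|w_2\Pi_2|^2\le mR^2n$. Together with (9), this shows that each condition fails for at most $n/9$ nodes.

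Let $\mathcal B_j$ be the set of points of $\mathcal B$ at which $j$ is ordinary. Then $\mathbf 1_{\mathcal B}\le\frac3{2n}\sum_j\mathbf 1_{\mathcal B_j}$. It suffices to prove that each $\mathcal B_j$ is $(\delta/3,P^C)$-thin.

**Step 2: a change of variables.** Fix $j$. Let $\omega$ be row $j$ of $w_1$, let $a=s_j$, and let $v$ be column $j$ of $w_2$. Write $\phi_i=\phi(\omega\cdot x_i)$ and $e=v/\sqrt n$. Then

$$u_i^2=\bar u_i+a\phi_ie,$$

where $\bar u_i$ does not depend on $(\omega,a,v)$. Define

$$\bar r_i=\frac{Y(\bar u_i)}n-z_i,\qquad q_i=\frac{\bar r_i\nabla Y(\bar u_i)}{\lambda\sqrt n},\qquad q(\omega)=\sum_i\phi_iq_i,\qquad\tilde v=v+a\,q(\omega).$$

Replacing $v$ by $\tilde v$ preserves Lebesgue measure. A *fiber* is obtained by fixing $\tilde v$ and all parameters other than $(\omega,a,v)$. It has coordinates $(\omega,a)$.

We prove the required inequality on each fiber. There is nothing to prove unless the fiber contains a point $w^*\in\mathcal B_j$. Fix such a point, and mark quantities evaluated there with a star. Write $u_i^*$, $g_i^*$ and $\vartheta_i$ for the values of $u_i^2$, $g_i^2$ and $\vartheta_{ij}$ at $w^*$.

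**Step 3: the energy on the fiber.** By (R1), (R4) and (O2),

$$|e^*|\lesssim1,\qquad\max_{2\le k\le K}|J_k(u_i^*)e^*|_\infty\lesssim n^{-3/8}.$$

Apply Lemma B.2 on the line from $u_i^*$ to $\bar u_i=u_i^*-a^*\phi_i^*e^*$. It gives $\max_k|J_k(\bar u_i)e^*|_\infty\lesssim n^{-3/8}$, and also

$$|\bar r_i-r_i^*|\lesssim n^{-7/8},\qquad|\nabla Y(\bar u_i)-g_i^*|\lesssim n^{1/8},\qquad|\vartheta_i|\lesssim n^{1/8},\tag{10}$$

$$|e^{*\top}\nabla^2Y(\bar u_i)e^*-\vartheta_i|\lesssim n^{-1/4}.\tag{11}$$

In particular $|q_i|\lesssim1$. Hence $q$ and its Jacobian are $O_P(1)$, uniformly in $\omega$.

Now take any point of the fiber with $|a|\le M$. There $v=v^*+a^*q(\omega^*)-aq(\omega)$, so $|e-e^*|\lesssim n^{-1/2}$. Consequently $\max_k|J_k(\bar u_i)e|_\infty\lesssim n^{-3/8}$, and Lemma B.2 applies at $\bar u_i$ in both directions $e$ and $e^*$. It gives

$$\big|e^\top\nabla^2Y(\bar u_i)e-e^{*\top}\nabla^2Y(\bar u_i)e^*\big|\le|e-e^*|\,\big|\nabla^2Y(\bar u_i)(e+e^*)\big|\lesssim n^{-3/8}.$$

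Put $\Delta_i=Y(u_i^2)-Y(\bar u_i)$. The same lemma gives $|\Delta_i|\lesssim n^{1/8}$. With (11) and Taylor's theorem, it also gives

$$\Delta_i=a\phi_i\,\nabla Y(\bar u_i)\cdot e+\tfrac12a^2\phi_i^2\vartheta_i+O_P(n^{-1/4}).$$

Below, "const" denotes a quantity that is constant on the fiber. Using (10) to replace $\bar r_i\vartheta_i$ by $r_i^*\vartheta_i$, we find

$$V=\frac n{2\lambda}\sum_i\Big(\bar r_i+\frac{\Delta_i}n\Big)^2=\text{const}+a\,q(\omega)\cdot v+\frac{a^2}{2\lambda}\sum_ir_i^*\vartheta_i\phi_i^2+O_P(n^{-1/4}).$$

Since $\frac12|v|^2+aq\cdot v=\frac12|\tilde v|^2-\frac12a^2|q|^2$, we conclude that

$$F=\text{const}+\tfrac12|\omega|^2+\tfrac12H(\omega)a^2+O_P(n^{-1/4}),\tag{12}$$

where

$$H(\omega)=1-|q(\omega)|^2+\frac1\lambda\sum_ir_i^*\vartheta_i\phi_i^2 .$$

This holds uniformly on $\mathbb R^d\times[-M,M]$. For $n\ge P^C$, the error in (12) is at most one.

**Step 4: $H$ is often negative.** Let

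$$\beta=\frac1{\lambda^2n}\sum_i(r_i^*)^2|g_i^*|^2 .$$

Then $\beta\lesssim1$. By (8) and the definition of $\mathcal B$, we have $\beta\ge cC_*m/\kappa^2$. We take $C_*$ large enough that this is at least one.

By (O3), the last term of $H$ has absolute value at most $9C_1\sqrt{m\beta}$. In particular $|H|\lesssim1$.

By (10), $q_i$ differs from $r_i^*g_i^*/(\lambda\sqrt n)$ by $O_P(n^{-3/8})$. Hence $\bar\beta=\sum_i|q_i|^2\ge\beta/2$ for $n\ge P^C$. Moreover,

$$\int|q|^2d\gamma=\sum_{i,l}\Phi_{il}\,q_i\cdot q_l\ge\kappa\bar\beta,\qquad|q(\omega)|^2\le m\bar\beta .$$

Therefore $|q|^2\ge\kappa\bar\beta/2$ on a set of Gaussian measure at least $\kappa/(2m)=\alpha$. On this set,

$$H\le1-\kappa\beta/4+9C_1\sqrt{m\beta}.$$

Since $\kappa\beta\ge\sqrt{cC_*}\sqrt{m\beta}$ and $\sqrt{m\beta}\ge1$, the right side is negative for a sufficiently large constant $C_*$.

**Step 5: conclusion.** Apply Lemma 4.5 to the restriction of $\psi$ to the fiber, with $\Lambda\lesssim1$. Three observations transfer the result to $\pi$:

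- By (O1), the part of $\mathcal B_j$ in the fiber lies in $\{|a|\le A\}$.
- By (12), passing from $\mu$ to the conditional law under $\pi$ costs a factor of at most $\exp(2)<8$.
- For $|a|\le M$, the map $(\omega,a)\mapsto(\omega,a,\tilde v-aq(\omega))$ has Jacobian of norm $O_P(1)$. So the gradient along the fiber is $O_P(|\nabla\psi|)$.

Finally, $8\cdot40A/(\alpha M)=\delta/3$. Integrating over the fibers shows that $\mathcal B_j$ is $(\delta/3,P^C)$-thin. ∎

## Appendix B: Auxiliary results

**Theorem B.1** ([3, Theorem 1]). *Let $\pi\propto\exp(-F)$ on $\mathbb R^p$, where $\nabla F$ is $\Lambda$-Lipschitz, and let $0<\epsilon<1/(6\Lambda)$. Let $B$ be a Brownian motion. For $k\epsilon\le t\le(k+1)\epsilon$, define*

$$X_t=X_{k\epsilon}-(t-k\epsilon)\nabla F(X_{k\epsilon})+\sqrt2\,(B_t-B_{k\epsilon}).$$

*If $\mu_t$ is the law of $X_t$, then*

$$\frac1{T\epsilon}\int_0^{T\epsilon}I(\mu_t\|\pi)\,dt\le\frac{2\,\mathrm{KL}(\mu_0\|\pi)}{T\epsilon}+8\Lambda^2p\,\epsilon .$$

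**Lemma B.2.** *Let $B\ge2$. Suppose that $\|w_k\|\le B\sqrt n$ for $k\ge3$, that $|e|\le B$, and that $|J_k(u)e|_\infty\le\xi$ for $2\le k\le K$. Then, for $|t|\le B$,*

$$\max_k|J_k(u+te)e|_\infty\le B^C\xi,\qquad\Big|\frac d{dt}Y(u+te)\Big|\le B^C\sqrt n\,\xi,$$

$$|\nabla^2Y(u+te)\,e|\le B^C\sqrt n\,\xi,\qquad\Big|\frac{d^3}{dt^3}Y(u+te)\Big|\le B^C\sqrt n\,\xi^2 .$$

*Proof.* Let $X_k$, $X_k'$ and $X_k''$ be the first, second and third derivatives of $u^k$ with respect to $t$. Then $X_k=J_ke$, $X_2=e$ and $X_2'=X_2''=0$. Differentiating $u^{k+1}=w_{k+1}\sigma(u^k)/\sqrt n$ gives

$$|X_{k+1}|\le B|X_k|,\qquad|X_{k+1}'|\le B\big(|X_k'|+C|X_k|_\infty|X_k|\big),$$

$$|X_{k+1}''|\le B\big(|X_k''|+C|X_k|_\infty|X_k'|+C|X_k|_\infty^2|X_k|\big).$$

Integrating from $t=0$ gives $|X_{k+1}|_\infty\le\xi+B\sup_t|X_{k+1}'|$. By induction on $k$, uniformly for $|t|\le B$,

$$|X_k|\le B^C,\qquad|X_k|_\infty+|X_k'|\le B^C\xi,\qquad|X_k''|\le B^C\xi^2 .$$

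Since $Y=\sqrt n\,u^K$, this proves every bound except the one on $\nabla^2Y\,e=dg^2/dt$. For that one, use $dg^K/dt=0$, $|b^k|\le B^K\sqrt n$ and

$$|dg^k/dt|\le C|X_k|_\infty|b^k|+B\,|dg^{k+1}/dt| .\qquad∎$$

**Lemma B.3.** *Let $X_0=0$ and $X_{t+1}=(1-\eta k_t)X_t+\eta e_t+\xi_t$. Suppose that $k_t$ and $e_t$ are determined by the past, with $0<k\le k_t\le1/\eta$ and $|e_t|\le kA/2$. Suppose that $\xi_t$ is centered Gaussian, independent of the past, with variance at most $2\eta\lambda$. Then*

$$\mathbb P(|X_t|\ge A)\le2\exp\big(-kA^2/(16\lambda)\big).$$

*Proof.* For $\theta\ge0$,

$$\mathbb E\cosh(\theta X_{t+1})\le\exp\big(\theta^2\eta\lambda+\theta\eta kA/2\big)\,\mathbb E\cosh\big(\theta(1-\eta k)X_t\big).$$

Iterating gives $\mathbb E\cosh(\theta X_t)\le\exp(\theta^2\lambda/k+\theta A/2)$. Apply Markov's inequality with $\theta=kA/(4\lambda)$. ∎
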